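# How Online Learning Approaches Diffusions at Degenerate Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the Ornstein Uhlenbeck limit of online learning to minima with a singular Hessian. The class covered includes every isolated minimum of a convex analytic error function, and many minima that are nonconvex or not isolated. The variances of the gradient noise select a facet of the Newton polyhedron of the error. This facet determines the size of the oscillations in each parameter and the exact leading term of the mean error. For two families, one containing the convex case, we also identify the limiting diffusion and its equilibrium.

## 1 Introduction

A parameterized function is to be fitted to finitely many training patterns. At each step one pattern is drawn at random, and the parameters take a gradient step, with step length $\alpha$, on its error. This is *online learning*, or stochastic gradient descent with a constant step. Dahl [1] showed that near a local minimum with positive definite Hessian, the parameters divided by $\sqrt\alpha$ converge weakly to an Ornstein Uhlenbeck (O-U) process; see also [2]. Rates for this convergence are now known [3, 4].

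Less is known when the Hessian is singular. Li, Wang and Arora [5] treat a smooth manifold of minima with quadratic growth across it. The closest work is that of Zhang, Mao and Mukherjee [6]. They find the limit of the stationary law for convex errors that have a single flatness exponent or separate over the coordinates. Their noise is more general than that of [1], which we keep.

More general singularities have been studied for Gibbs measures [7, 8, 9] and for reversible Langevin dynamics [10]. Under a classical nondegeneracy condition, a Gibbs measure is governed by the face of the Newton polyhedron that meets the diagonal $(1,\dots,1)$. Online learning is not reversible, and we show that it follows a different rule: *the diagonal is replaced by the vector $\sigma$ of noise variances*.

For example, let the excess error be $w_1^2w_2^2+w_1^6+w_2^6$. If $\sigma_1<\sigma_2$, the two parameters have sizes $\alpha^{1/3}$ and $\alpha^{1/6}$. If $\sigma_1>\sigma_2$, the sizes are exchanged. Thus the scaling exponents depend on the noise, even when its covariance is invertible.

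The new tool is a Lyapunov function built from the terms $w_j^2\log|w_j|$. The passage to the limit uses Kurtz's averaging by occupation measures [11]. Nested Gibbs laws like (6) below are known from Langevin systems with several temperatures and imposed time scales [12, 13]. The quadratic identity behind our formula for the mean error is a fluctuation-dissipation relation, as in [14].

## 2 Definitions

Let the errors $Err(i,w)$, $i=1,\dots,N$, be twice continuously differentiable in $w\in\mathbf R^n$. The penalized squared errors of [1] are an example. Write $Err(w)$ for their mean and $g_i(w)=\nabla Err(i,w)$. Let $0$ be a local minimum of $Err$, and put $L(w)=Err(w)-Err(0)$. The algorithm is
$$w_{k+1}=w_k-\alpha g_{I_k}(w_k),\qquad w_0=0,$$
with $I_k$ independent and uniform. The subscripts $k,l$ denote times, and $j$ denotes a coordinate.

As in [1], the covariance $\Sigma$ of $g_{I_0}(0)$ is invertible. Put $\sigma=(\Sigma_{11},\dots,\Sigma_{nn})$. Throughout, $\alpha$ is small, and $c,C$ are positive constants independent of $\alpha$.

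Let $\Delta=\mathrm{conv}(A)+[0,\infty)^n$ be a polyhedron whose vertex set $A$ consists of nonzero vectors of nonnegative integers. Let $\Gamma$ be the union of its compact faces, and put
$$M(w)=\sum_{a\in A}|w^a|,\qquad w^a=\prod_j w_j^{a_j}.$$
We make three assumptions, with the inequalities required only near $0$.

**(A1)** $L=Q+R$, where $Q=\sum_{a\in\Gamma}c_aw^a$ is a polynomial with $Q\ge cM$. For a finite set $A'$ of integer points of $\Delta\setminus\Gamma$, and all $j$,
$$|\partial_jR(w)|\le C\sum_{b\in A',\ b_j\ge1}|w^{b-e_j}|.$$

**(A2)** The vector $\sigma$ is interior to the cone spanned by a compact facet $F$ of $\Delta$. We write $F=\{a\in\Delta: v\cdot a=1\}$, where all $v_j>0$, and put $P(z)=\sum_{a\in F}c_az^a$.

**(A3)** $\sum_{a\in\Gamma}(v\cdot a-1)c_aw^a\ge0$.

If $L$ is analytic, take $\Delta$ to be its Newton polyhedron, generated by the exponents of its Taylor series. Take $Q$ to be the sum of the Taylor terms on $\Gamma$. The bound on $R$ is then automatic: let $A'$ consist of the finitely many minimal exponents $b$ of $R$ and the points $b+e_j$. So (A1) reduces to $Q\ge cM$, the classical nondegeneracy condition for a minimum [8].

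The assumptions hold in the following situations.

1. *Positive definite Hessian $H$, with $L\in C^3$.* Here $Q=P=\frac12w^THw$ and all $v_j=\frac12$.

2. *One facet.* Let $L$ be analytic. Suppose that for some positive $v$ all its exponents have $v\cdot a\ge1$, and that the terms with $v\cdot a=1$ have a positive sum off the origin. Then $\Gamma=F$ meets every axis, and (A1)–(A3) hold for every $\Sigma$. By Schulz's theorem [15], every convex analytic $L$ with an isolated minimum has this form after a rotation. Rotations preserve the form of the algorithm.

3. *Any number of facets.* Let $L$ be analytic, with $Q$ a positive combination of even monomials. Then (A1) and (A3) hold. If $\Delta$ meets every axis, the cones over its compact facets cover the positive orthant. Hence (A2) holds for all $\sigma$ outside finitely many hyperplanes.

We record some consequences. Each vertex monomial dominates $Q$ along suitable curves in every orthant, so $Q\ge cM$ forces all vertices to have even coordinates. Since $F$ spans $\mathbf R^n$, it follows that $v_j\le\frac12$.

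The weighted inequality of arithmetic and geometric means gives $|w^a|\le M(w)$ for $a\in\mathrm{conv}(A)$. A point $b\in A'$ is relatively interior to an unbounded face of $\Delta$, possibly $\Delta$ itself. Therefore $b-h\in\Delta$ for some nonzero $h\ge0$. For some $\theta\in(0,1]$ we get, near $0$,
$$|R|+\sum_j|w_j\partial_jR|\le C|w|^\theta M(w).\tag{1}$$
Substituting $w_j=t^{v_j}z_j$ in $Q\ge cM$ and letting $t\downarrow0$ gives the first inequality in
$$c\sum_{a\in A\cap F}z^a\le P(z)\le C\sum_{a\in A\cap F}z^a,\qquad |z_j\partial_jP|\le CP.\tag{2}$$
The other two follow from the inequality of means. Finally,
$$\sigma\cdot u\le C\max_{a\in A\cap F}(a\cdot u)^+-c|u|\qquad(u\in\mathbf R^n).\tag{3}$$
Indeed, by (A2) we can write $\sigma+cu/|u|=\sum_{a\in A\cap F}t_aa$ with $t_a\ge0$. Multiplying by $v$ bounds $\sum t_a$, and multiplying by $u$ gives (3).

## 3 The limiting diffusion

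Let $\gamma_1>\dots>\gamma_r$ be the distinct values of the $v_j$. Group the coordinates accordingly into *tiers*, $z=(z^1,\dots,z^r)$. The first tier will be the fastest. Let $\Sigma^p$ be the diagonal block of $\Sigma$ belonging to tier $p$, and put
$$\mathcal L_p=-\nabla_pP\cdot\nabla_p+\tfrac12\mathrm{tr}(\Sigma^p\nabla_p^2).$$
We identify the limit in two cases.

**Case I.** $F$ meets the $j$th axis for every $j$ outside the last tier. This covers situations 1 and 2, and every $F$ with $r=1$.

**Case II.** $P$ is a positive combination of even monomials, and the $v_j$ are distinct. We number the coordinates so that $v_1>\dots>v_n$. In this case all limit statements concern $(|z_1|,\dots,|z_n|)$.

In each case we define conditional laws $\pi_p(dz^p\mid z^{p+1},\dots,z^r)$. Their product $\kappa_p=\pi_1\cdots\pi_p$ is a law for the first $p$ tiers given the others. The kernel $\kappa_0$ is trivial, and $\mu=\kappa_r$.

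In Case I the definition is recursive. Put $b_p=-\int\nabla_pP\,d\kappa_{p-1}$, and let $\pi_p(\cdot\mid y)$ be the stationary law of
$$dX_t=b_p(X_t,y)\,dt+(\Sigma^p)^{1/2}dB_t.\tag{4}$$
The *limiting diffusion* $X$ is the solution for $p=r$ with $X_0=0$.

In Case II we use the coordinates $s_j=\log z_j$ and put
$$G_0(s)=P(e^{s_1},\dots,e^{s_n})-\tfrac12\sigma\cdot s,\qquad G_p=-\frac{\sigma_p}2\log\int e^{-2G_{p-1}/\sigma_p}\,ds_p,\tag{5}$$
$$\pi_p=e^{-2(G_{p-1}-G_p)/\sigma_p}\,ds_p.\tag{6}$$
The *limiting diffusion* is $X=\sqrt Y$, where $Y\ge0$, $Y_0=0$ and
$$dY_t=\beta(Y_t)\,dt+2\sqrt{\sigma_nY_t}\,dB_t,\qquad \beta(y)=-2G_{n-1}'(\tfrac12\log y),\quad\beta(0)=\beta(0+).\tag{7}$$

A *test function* is smooth and compactly supported in the variables on which it is defined. In Case II it must also be even in each coordinate.

Fix $y=(z^{p+1},\dots,z^r)$. A law $\kappa$ for $x=(z^1,\dots,z^p)$ is a *$p$-equilibrium at $y$* if $\int P\,d\kappa<\infty$ and
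$$\int\mathcal L_q\varphi\,d\kappa=0\quad\text{for all }q\le p\text{ and all test functions }\varphi(z^q,\dots,z^p).$$
In Case II we require the coordinates of $y$, and almost surely those of $x$, to be positive.

**LEMMA 1** *In Cases I and II, the kernels $\kappa_p$ with $p<r$ are well defined, and the equation for the limiting diffusion has at most one solution in law. For $p\le r$, any $p$-equilibrium at $y$ equals $\kappa_p(\cdot\mid y)$. In particular, $\mu$ is well defined if an $r$-equilibrium exists.*

Proof:

If $\kappa$ is a $p$-equilibrium at $y$, its conditional law given $z^p$ is almost surely a $(p-1)$-equilibrium at $(z^p,y)$. To see this, use products $\varphi(z^q,\dots,z^{p-1})\chi(z^p)$, with $\varphi$ in a countable dense family. By induction on $p$, only the marginal law of $z^p$ needs to be identified.

*Case I.* We use the following standard facts [16, 17] about an equation with constant invertible noise and a continuous drift $b$ for which $x\cdot b(x)$ is bounded above.

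- Its martingale problem is well posed, and the solution is Feller.
- Its transition laws are equivalent to Lebesgue measure, so it has at most one stationary law.
- A probability measure that annihilates its generator on $C_c^\infty$ is stationary [16, Theorem 4.9.17].
- If $x\cdot b(x)\to-\infty$, a stationary law exists and integrates $x\cdot b(x)$. This follows from Itô's formula for $|x|^2$ and time averaging.

Every $p$-equilibrium satisfies
$$\int z^q\cdot\nabla_qP\,d\kappa=\tfrac12\mathrm{tr}\,\Sigma^q\qquad(q\le p).\tag{8}$$
For this, use the test function $D^2\chi(z^q/D)\,\tilde\chi((z^{q+1},\dots,z^p)/D)$. Here $\chi$ is even in each coordinate and equals $|\cdot|^2/2$ near $0$, and $\tilde\chi=1$ near $0$. Its derivatives in tier $q$ are $O(|z_j|)$, and its second derivatives are bounded. By (2), dominated convergence applies as $D\to\infty$.

Put $\|z\|=\sum_j|z_j|^{1/v_j}$ and $\mathcal E_p=\sum_{q\le p}\gamma_qz^q\cdot\nabla_q$. Then
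$$\mathcal E_rP=P\ge0,\qquad \mathcal E_pP(x,y)\ge c\|x\|-C\|y\|\quad(p<r).\tag{9}$$
For the last bound, $\mathcal E_pP(x,0)=P(x,0)\ge c\|x\|$ by (2) and the definition of Case I. Each remaining monomial is at most $C\|x\|^{1-t}\|y\|^t$ for some $t\in(0,1]$, and Young's inequality applies.

Suppose that $\kappa_{p-1}$ is the unique $(p-1)$-equilibrium at every point, and that $b_p$ is continuous. This holds for $p=1$. By (8),
$$\gamma_p\,z^p\cdot b_p=\tfrac12\sum_{q<p}\gamma_q\mathrm{tr}\,\Sigma^q-\int\mathcal E_pP\,d\kappa_{p-1}.$$
By (9), this is bounded above for fixed $y$, so (4) is well posed. The $z^p$-marginal of a $p$-equilibrium annihilates the generator of (4), and is therefore its unique stationary law.

If $p<r$, the same formula gives $z^p\cdot b_p\le C(1+\|y\|)-c\|z^p\|$. So $\pi_p$ exists and integrates $\|z^p\|$. Also, (8) and (9) show that every equilibrium of order less than $r$ obeys
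$$\int\|x\|\,d\kappa\le C(1+\|y\|).\tag{10}$$
Applying this to $\kappa_{p-1}$ and using $P\le C\|z\|$ gives $\int P\,d\kappa_p<\infty$. Thus $\kappa_p$ is a $p$-equilibrium, and it obeys (10) too.

Since $|\nabla P|\le C(1+\|z\|)^{1-\gamma_r}$, the bound (10) gives tightness and uniform integrability of $\nabla P$, locally uniformly in $y$. Every limit of $\kappa_p(\cdot\mid y')$ as $y'\to y$ is therefore a $p$-equilibrium at $y$. Uniqueness shows that $\kappa_p$ and $b_{p+1}$ are continuous, which completes the induction.

*Case II.* We claim that each $G_p$ is convex and $C^1$, with $G_p\ge c|s|-C$ and $|\nabla G_p|\le C(1+G_p^+)$. For $p=0$ this holds because (2) and (3) give $G_0\ge\frac12P+c|s|-C$.

Assume the claim for $p-1$. The lower bound passes to $G_p$ directly. Convexity follows from Prékopa's theorem that marginals of log-concave functions are log-concave [18]. Since $|\nabla G_{p-1}|e^{-2G_{p-1}/\sigma_p}\le Ce^{-c|s_p|}$, we may differentiate (5), and get $\partial_jG_p=\int\partial_jG_{p-1}\,d\pi_p$ for $j>p$. Splitting according to whether $G_{p-1}\le2G_p^+$ gives
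$$\int G_{p-1}^+\,d\pi_p\le2G_p^++\int G_{p-1}^+e^{-G_{p-1}/\sigma_p}ds_p\le2G_p^++C.$$
This proves the claim. Iterating the derivative formula gives
$$\int z_p\partial_pP\,d\kappa_{p-1}=\frac{\partial G_{p-1}}{\partial s_p}+\frac{\sigma_p}2.\tag{11}$$

Every $\psi\in C_c^\infty(0,\infty)$ is the derivative on $(0,\infty)$ of an even test function. Hence the $z_p$-marginal $\pi$ of a $p$-equilibrium satisfies
$$\int\Big[\frac{\sigma_p}2\psi'(z_p)-\frac{\psi(z_p)}{z_p}\Big(\frac{\partial G_{p-1}}{\partial s_p}+\frac{\sigma_p}2\Big)\Big]d\pi=0.$$
This first order equation forces $\pi$ to be proportional to $e^{-2G_{p-1}/\sigma_p}dz_p/z_p$, which is (6).

Finally, $\beta$ is continuous and nonincreasing, and $\beta\le\sigma_n$ by (11). Take two solutions $Y,Y'$ of (7) with the same Brownian motion. Since $|\sqrt y-\sqrt{y'}|^2\le|y-y'|$, their difference has no local time at zero. By Tanaka's formula, $|Y-Y'|$ is a nonnegative local supermartingale starting at zero, so it vanishes. Pathwise uniqueness implies uniqueness in law [19]. ∎

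## 4 Transformation

Each coordinate gets its own scale, and each tier its own clock:
$$z_j=\alpha^{-v_j}w_j,\qquad K_p=\alpha^{2\gamma_p-2},\qquad K=K_r.$$
We write $z_k$ for the transformed state at step $k$, and put $L_\alpha(z)=L(w)/\alpha$. Points of $\Delta\setminus F$ have $v\cdot a>1$. So (A1) gives $L_\alpha\to P$ locally uniformly, together with first derivatives.

Fix a small $\delta>0$, to be chosen in Lemma 3, and let $\tau$ be the first $k$ with $|w_k|>\delta$. Define
$$\omega_j=\sqrt{w_j^2+\alpha^2},\qquad u_j=\log(\omega_j/\alpha^{v_j}),\qquad m=1+M(\omega)/\alpha.$$
The vertices are even, so $M(w)\le M(\omega)\le M(w)+C\alpha^2$. Therefore
$$1+M(w)/\alpha\le m\le2+M(w)/\alpha\qquad(|w|\le\delta).\tag{12}$$
In particular, $P$, $L_\alpha$ and $z_j\partial_jL_\alpha$ are all $O(m)$ there.

For a test function $\varphi(z^p,\dots,z^r)$, put
$$\mathcal L_p^\alpha\varphi(z)=K_p\,E[\varphi(z_{k+1})-\varphi(z_k)\mid z_k=z].$$

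**LEMMA 2** *In Cases I and II, $\mathcal L_p^\alpha\varphi\to\mathcal L_p\varphi$ locally uniformly, and $|\mathcal L^\alpha_p\varphi|\le Cm$ when $|w|\le\delta$.*

Proof:

The increment of tier $q$ is $-K_q^{-1/2}$ times the corresponding part of $g_{I_k}(w)$. Its mean is $-K_q^{-1}\nabla_qL_\alpha$. In Taylor's formula for $\mathcal L_p^\alpha\varphi$, the first order term is therefore
$$-\sum_{q\ge p}(K_p/K_q)\nabla_qL_\alpha\cdot\nabla_q\varphi.$$
We have $K_p/K_q\to0$ for $q>p$. The second order term is bounded and tends locally uniformly to $\frac12\mathrm{tr}(\Sigma^p\nabla_p^2\varphi)$. The remainder is $O(K_p^{-1/2})$. This proves convergence.

It remains to bound $\partial_jL_\alpha\,\partial_j\varphi$. In Case II, evenness gives $|\partial_j\varphi|\le C|z_j|$, which suffices. In Case I, on the support of $\varphi$ the last tier is bounded, and the other coordinates satisfy $|z_j|^{1/v_j}\le m$. So $|w_j|\le C(\alpha m)^{v_j}$ for all $j$, with $\alpha m$ bounded. For $a\in\Delta$ with $a_j\ge1$ it follows that
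$$\alpha^{v_j-1}|w^{a-e_j}|\le C\alpha^{v_j-1}(\alpha m)^{v\cdot a-v_j}\le Cm^{1-v_j}.$$
By (A1), $|\partial_jL_\alpha|\le Cm$ on this support. ∎

## 5 Main result

The key estimate says that the transformed coordinates spend little time near zero or infinity. It needs only (A1)–(A3).

**LEMMA 3** *If $\delta$ is small enough, then for small $\alpha$, every bounded stopping time $\zeta\le\tau$ and every $\epsilon>0$,*
$$E\sum_{l<\zeta}\big(|u|+m\log m\big)(w_l)\le C(K+E\zeta),\tag{13}$$
$$E|w_\zeta|^2\le\alpha^2(\epsilon E\zeta+C_\epsilon K).\tag{14}$$

Proof:

Put $\ell=\log(1/\alpha)$ and
$$V_1=\tfrac12\sum_j\omega_j^2(u_j-\tfrac12),\qquad V_2=\Big(\sum_jv_j\omega_j^2\Big)^{1+\theta/2}.$$
Write $\mathcal DV(w)=\alpha^{-2}E[V(w-\alpha g_{I_0}(w))-V(w)]$. We work on $|w|\le\delta$, with constants uniform in small $\delta$.

We have $\partial_jV_1=w_ju_j$, $\partial_j^2V_1=u_j+w_j^2/\omega_j^2$ and $|\partial_j^3V_1|\le C/\alpha$. Mixed derivatives vanish. The $j$th coordinate of $g_{I_0}(w)$ is bounded and has second moment $\sigma_j+O(\delta)$. Taylor's formula gives
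$$\mathcal DV_1=-\frac1\alpha\sum_ju_jw_j\partial_jL+\tfrac12\sigma\cdot u+O(1+\delta|u|).\tag{15}$$

For $a\in\Gamma$ put $t_a=\omega^a/(\alpha m)\in(0,1]$. Then $|w^a|/\alpha\le mt_a$ and
$$a\cdot u=\log m+\log t_a+(v\cdot a-1)\ell.$$
Since $t|\log t|$ is bounded on $(0,1]$,
$$\frac1\alpha\sum_ju_jw_j\partial_jQ=\sum_ac_a\frac{w^a}\alpha\,a\cdot u=\frac Q\alpha\log m+O(m)+\frac\ell\alpha\sum_a(v\cdot a-1)c_aw^a.$$
By (A1), (A3) and (12), this is at least $cm\log m-C$.

For $a\in F$ we have $a\cdot u\le\log m$, so (3) gives $\sigma\cdot u\le C\log m-c|u|$. The contribution of $R$ to (15) is bounded using (1) and $|u|\le C\ell$. For small $\delta$ we obtain
$$\mathcal DV_1\le C-c(|u|+m\log m)+C_1\ell|w|^\theta M(w)/\alpha.\tag{16}$$

The function $V_2$ removes the last term. Put $\mathcal EL=\sum_jv_jw_j\partial_jL$. By (A1), (A3) and (1),
$$\mathcal EL\ge Q-C|w|^\theta M\ge cM.\tag{17}$$
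The Hessian of $V_2$ is $O(|\omega|^\theta)$, and one step increases $|\omega|$ by at most a constant factor. Hence
$$\mathcal DV_2\le-c_1|w|^\theta M(w)/\alpha+C|\omega|^\theta.$$
Let $V=V_1+(C_1/c_1)\ell V_2$. The last term of (16) cancels, at the cost of $C\ell|\omega|^\theta$. If $|\omega|\le\alpha^{\gamma_r/2}$, this cost is bounded. Otherwise some $u_j\ge\gamma_r\ell/4$, and the cost is at most $C\delta^\theta|u|$. Decreasing $\delta$ once more gives
$$\mathcal DV\le C-c(|u|+m\log m).\tag{18}$$

Put $\rho=\alpha^{\gamma_r}$, so that $\rho^2=\alpha^2K$. We have $V(0)\le\rho^2$. Also $u_j\ge\log(\omega_j/\rho)$, and $\frac12t^2(\log t-\frac12)\ge Dt^2-C_D$ for any $D\ge0$ and all $t>0$. Thus, for all $w$,
$$V(w)\ge D|w|^2-nC_D\rho^2.$$
Summing (18) up to $\zeta$ gives
$$EV(w_\zeta)+c\alpha^2E\sum_{l<\zeta}(|u|+m\log m)(w_l)\le\rho^2+C\alpha^2E\zeta.$$
Taking $D=0$ proves (13), and taking $D=C/\epsilon$ proves (14). ∎

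Let $k=k(\alpha)$ be any integers with $k/K\to\infty$. No upper bound on $k$ is imposed. Define the occupation law $\nu_\alpha$ of the transformed state, before it leaves the neighbourhood of the minimum, by
$$\int\psi\,d\nu_\alpha=\frac1S\,E\sum_{l<k\wedge\tau}\psi(z_l),\qquad S=E(k\wedge\tau).$$

**THEOREM 1** *Assume (A1)–(A3), and let $\alpha\downarrow0$.*

*(a) The laws $\nu_\alpha$ are tight, and no limit point gives mass to a coordinate hyperplane. In this sense $|w_j|$ has the exact order $\alpha^{v_j}$.*

*(b) The mean excess error, divided by $\alpha$, converges:*
$$\int L_\alpha\,d\nu_\alpha\to\tfrac12\,v\cdot\sigma=\tfrac12\min\{\xi\cdot\sigma:\ \xi\cdot a\ge1\text{ for all }a\in A\}.$$

*(c) In Cases I and II, $\mu$ is well defined and $\nu_\alpha\to\mu$ weakly.*

*(d) In Cases I and II, for each $T>0$, the process $z^r_{\lfloor tK\rfloor}$, $t\in[0,T]$, converges weakly in the Skorokhod space to the limiting diffusion $X$. Jointly with this, for bounded continuous $\psi$,*
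$$\int_0^T\psi(t,z_{\lfloor tK\rfloor})\,dt\ \Rightarrow\ \int_0^T\!\!\int\psi(t,x,X_t)\,\kappa_{r-1}(dx\mid X_t)\,dt.$$

Proof:

Apply (14), with $\epsilon=1$, at the first exit from the ball of radius $D\alpha^{\gamma_r}\le\delta$, capped at $\lfloor TK\rfloor$. This gives
$$\Pr\Big(\max_{l\le TK}|w_l|>D\alpha^{\gamma_r}\Big)\le C(1+T)/D^2.\tag{19}$$
In particular $\Pr(\tau\le TK)\to0$ for every $T$, and so $S/K\to\infty$.

*(a)* By (13), $\int(|u|+m\log m)\,d\nu_\alpha\le C$. Since $e^{2u_j}=z_j^2+\alpha^{2-2v_j}$ and $\alpha^{2-2v_j}\le\alpha$, Markov's inequality proves (a).

The same bound makes $m$ uniformly integrable. Along a convergent subsequence of $\nu_\alpha$, we may therefore pass to the limit in integrals of functions that are $O(m)$ and converge locally uniformly to a continuous function.

*(b)* Put $\Psi(w)=\frac12\sum_jv_jw_j^2$. Direct expansion gives
$$\mathcal D\Psi=-\mathcal EL/\alpha+\tfrac12v\cdot\sigma+O(|w|).$$
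The integral of the left side against $\nu_\alpha$ is $E\Psi(w_{k\wedge\tau})/(\alpha^2S)$, which tends to zero by (14). Also $\int|w|\,d\nu_\alpha\to0$, by (a) and $|w|\le\delta$. Both $\mathcal EL/\alpha$ and $L_\alpha$ are $O(m)$ and converge locally uniformly to $P$, so the integral of their difference tends to zero. This proves the limit.

For the second expression, write $\sigma=\sum_{a\in A\cap F}t_aa$ with $t_a\ge0$. Every admissible $\xi$ has $\xi\cdot\sigma\ge\sum t_a=v\cdot\sigma$, and $v$ is admissible.

*(c)* For a test function $\varphi(z^p,\dots,z^r)$, summing increments gives
$$\Big|\int\mathcal L_p^\alpha\varphi\,d\nu_\alpha\Big|\le2\sup|\varphi|\,K_p/S\to0.$$
By (a), Lemma 2 and $P\le Cm$, every limit point of $\nu_\alpha$ is an $r$-equilibrium. In Case II we take absolute values after passing to the limit, which is legitimate because $\mathcal L_p\varphi$ is even in each coordinate. Lemma 1 now proves (c).

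*(d)* Since $\Pr(\tau\le TK)\to0$, we may stop the chain at $\tau$. Put
$$Z^\alpha_t=z^r_{\lfloor tK\rfloor\wedge\tau},\qquad \Lambda^\alpha(dt,dz)=1_{\{\lfloor tK\rfloor<\tau\}}\,\delta_{z_{\lfloor tK\rfloor}}(dz)\,dt,\qquad t\le T.$$
By (13),
$$E\int(|u|+m\log m)\,d\Lambda^\alpha\le C(1+T).\tag{20}$$
So the random measures $\Lambda^\alpha$ are tight. Their limits almost surely integrate $P$ and give no mass to the coordinate hyperplanes.

For a test function $\varphi(z^p,\dots,z^r)$, the process
$$J_t=\frac{K_p}K\big[\varphi(z_{\lfloor tK\rfloor\wedge\tau})-\varphi(0)\big]-\int_{[0,\lfloor tK\rfloor/K)\times\mathbf R^n}\mathcal L_p^\alpha\varphi\,d\Lambda^\alpha\tag{21}$$
is a martingale with steps $O(K_p^{1/2}/K)$. Hence $EJ_T^2=O(K_p/K)$.

First take $p=r$. The steps of $J$ are $O(K^{-1/2})$, so Burkholder's inequality for fourth moments shows that $J$ is tight, with continuous limits. The same holds for the integral in (21). This follows from Lemma 2, (20), and the bound, valid for $D>1$,
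$$\int_{[t,t']\times\mathbf R^n}m\,d\Lambda^\alpha\le D(t'-t)+\frac1{\log D}\int m\log m\,d\Lambda^\alpha.$$
Choose $\varphi$ to agree on a large ball with a coordinate of $z^r$ in Case I, and with $z_n^2$ in Case II. Together with (19), this shows that $Z^\alpha$ (or $|Z^\alpha|$ in Case II) is tight, with continuous limits.

Let $(Z,\Lambda)$ be a joint limit, with absolute values taken in Case II. Then $\Lambda=\Lambda_t(dz)\,dt$, where for almost every $t$ the probability measure $\Lambda_t$ has last marginal $\delta_{Z_t}$. By Lemma 2 and (20), the integrals in (21) converge jointly to $\int_0^t\!\int\mathcal L_p\varphi\,d\Lambda_{t'}\,dt'$.

For $p<r$ the other terms of (21) tend to zero. Use a countable dense family of test functions. Almost surely, for almost every $t$, the law of the first $r-1$ tiers under $\Lambda_t$ is then an $(r-1)$-equilibrium at $Z_t$. By Lemma 1 it equals $\kappa_{r-1}(\cdot\mid Z_t)$.

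For $p=r$ the martingales (21) are bounded in $L^2$, so their limits are martingales. Thus
$$\varphi(Z_t)-\int_0^t\!\!\int\mathcal L_r\varphi(x,Z_{t'})\,\kappa_{r-1}(dx\mid Z_{t'})\,dt'$$
is a martingale for every test function $\varphi(z^r)$. In Case I this is the martingale problem of (4). In Case II, take $\varphi$ to be a function of $z_n^2$. By (11), we obtain the martingale problem of (7) for $Z^2$. Lemma 1 identifies $Z$ with $X$, which proves (d). ∎

In situation 1 we have $r=1$, $K=1/\alpha$ and $dX_t=-HX_t\,dt+\Sigma^{1/2}dB_t$. Part (d) is then Theorem 1 of [1], and part (b) gives the known mean error $\frac14\alpha\,\mathrm{tr}\,\Sigma$ [14, 20]. The theorem also yields limits of stationary laws, the form of result studied in [6].

**COROLLARY 1** *Assume (A1)–(A3), Case I or II, and that the minimum is isolated. Let $\eta_\alpha$ be stationary laws of the algorithm that converge weakly to the point mass at $0$. Then the law of $z$ under $\eta_\alpha$ converges to $\mu$.*

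Proof:

Start the chain from $\eta_\alpha$ and take $k=\lfloor\alpha^{-3}\rfloor$. Choose $d>0$ with $\{\Psi\le3d\}\subset\{|w|\le\delta\}$. Since the minimum is isolated, $M$ is bounded below on $\{d\le\Psi\le3d\}$. By (17), the increments of $\Psi$ from this set are $O(\alpha)$, with mean at most $-c\alpha$.

For a small fixed $h>0$, the function $e^{h\Psi/\alpha}$ therefore has nonpositive drift there. From $\{\Psi<d\}$ its next value is at most $Ce^{hd/\alpha}$. Optional stopping gives
$$\Pr(\tau\le k)\le\eta_\alpha(\Psi>d)+C(k+1)e^{-2hd/\alpha}\to0.$$
Thus $S/k\to1$, and $\nu_\alpha$ differs from the law of $z$ under $\eta_\alpha$ by $o(1)$ in total variation. On $|w|\le\delta$ we have $V\le C\ell=o(\alpha^2S)$. Summing (18) therefore still gives $\int(|u|+m\log m)\,d\nu_\alpha\le C$, and the proofs of (a) and (c) apply unchanged. ∎

We end with three examples. Each can be realized with any positive $\sigma$ by the $2n$ pattern errors $1+L(w)\pm\sqrt{n\sigma_j}\,w_j$. These are positive near $0$, so they are locally squared errors of a smooth model.

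- The function $L=w_1^4+w_1^2w_2^4+w_2^8$ is convex, but it is not separable and has two flatness exponents. It falls under Case I with $v=(\frac14,\frac18)$. The mean excess error is asymptotic to $\alpha(\sigma_1/8+\sigma_2/16)$.

- The function $L=w_1^2w_2^2+w_1^6+w_2^6$ falls under Case II. If $\sigma_1<\sigma_2$, then $v=(\frac13,\frac16)$. On the scale of $\alpha^{-5/3}$ steps, $z_2^2$ converges to the solution of
$$dY_t=(\sigma_2-\sigma_1-12Y_t^3)\,dt+2\sqrt{\sigma_2Y_t}\,dB_t.$$
The equilibrium density of $|z_2|$ is proportional to $x^{-\sigma_1/\sigma_2}e^{-2x^6/\sigma_2}$. For all $\sigma_1\ne\sigma_2$, the mean excess error is asymptotic to $\frac\alpha{12}\min(2\sigma_1+\sigma_2,\ \sigma_1+2\sigma_2)$.

- For $L=w_1^2w_2^2+w_2^2w_3^2+w_3^2w_1^2$, all three axes consist of minima. Condition (A2) says that $\sigma_1,\sigma_2,\sigma_3$ satisfy the strict triangle inequalities. Case I then applies with all $v_j=\frac14$. Although the error is flat along the axes, the occupation law before exit concentrates at distance of order $\alpha^{1/4}$ from their crossing point.

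We have not treated vectors $\sigma$ on the boundary between two cones, and we do not know whether (A3) can be dropped. Outside Cases I and II, the theorem gives the scales and the mean error, but it does not identify the limit law.
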